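# Hybrid One-Class Clustering Can Stall for Ω(n^d) Iterations in Fixed Dimension d

Claude

*Autonomous unpublished manuscript*

## Abstract

One-class clustering looks for $s$ of $n$ points that lie close to a common center. The Hyper-BB algorithm starts at the best data point and repeatedly moves its center to the mean of the $s$ nearest points. For Squared Euclidean Distance, the start is within a factor 2 of optimal for average cost and 4 for maximum cost. We show how long the local phase can take to improve on these factors. For every fixed $d$ and $\varepsilon>0$, we construct data in $\mathbb{R}^d$ on which the ratio stays at least $2-\varepsilon$ (respectively $4-\varepsilon$) for $\Omega(n^d)$ iterations and then drops to at most $1+\varepsilon$. The iteration bound is tight in the plane, and within a factor $O(n)$ of tight in every fixed dimension. When the dimension is part of the input, estimating the final cost within any constant factor below 2 (respectively 4) is PSPACE-hard. The cost of the starting point attains these factors. The iteration lower bound extends to Bregman divergences with a smooth nondegenerate generator, and to Pearson Distance with $d+2$ features.

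## 1. Introduction

When most of a dataset is irrelevant, it is natural to model one dense region and discard the rest (Crammer & Chechik, 2004). Gupta and Ghosh (2005) proposed a two-phase method for this task. A global phase, HOCC, tries every data point as the center. A local phase, BBOCC, then alternates between collecting the nearest points and averaging them. The combination, Hyper-BB, inherits the approximation ratio of HOCC and did markedly better in experiments. Their analysis gives no bound on the number of local iterations. With only one center and a provably good seed, one might hope that few iterations are needed, or at least that most of the gain comes early.

Earlier work on the speed of such iterations concentrates on $k$-means. Har-Peled and Sadri (2005) obtained $\Omega(n)$ iterations with two centers on a line. Arthur and Vassilvitskii (2006) obtained superpolynomially many, and Vattani (2011) exponentially many in the plane. Roughgarden and Wang (2016) showed that computing the outcome is PSPACE-complete. These last three results use a growing number of centers. Manthey et al. (2024) proved PLS-completeness with two centers, but for the single-point moves of the Hartigan–Wong method. We know of no published superlinear lower bound for a single center.

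In this paper we show that a single center can need $\Omega(n^d)$ iterations in $\mathbb{R}^d$, starting from the seed that HOCC chooses. All these iterations are spent at essentially the worst ratio that HOCC permits, and the next one is almost optimal. Stopping early can therefore forfeit the entire benefit of the local phase. In the plane, the run is as long, up to a constant factor, as the list of candidates that an exact algorithm enumerates (Aggarwal et al., 1991). We also find the exact factor within which the outcome can be predicted in polynomial time, assuming P $\ne$ PSPACE.

Two ideas are borrowed. Restarting a slow instance from a larger scale is the strategy of Arthur and Vassilvitskii (2006) and Vattani (2011). Long computations in symmetric threshold networks go back to Goles and Olivos (1981) and Orponen (1996). The main new step is to perform arbitrarily many restarts with one extra coordinate and no extra center.

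The paper proceeds as follows. Section 2 defines the costs and states the results. Sections 3.1 and 3.2 build slow runs, Section 3.3 forces Hyper-BB to follow them, and Section 3.4 gives upper bounds. Section 4 treats prediction, and Section 5 treats other distances and cost thresholds.

## 2. Cost Function

Let $Z$ be a multiset of $n$ points in $\mathbb{R}^d$. Until Section 5, the distance is $\|p-c\|^2$ and the cluster size $s$ is given. The **Average Distance** and **Maximum Distance** costs of a cluster $G$ of size $s$ are

$$Q_{AD}(G,c)=\frac1s\sum_{p\in G}\|p-c\|^2,\qquad Q_{MD}(G,c)=\max_{p\in G}\|p-c\|^2 .$$

Both are minimized over $G$ by taking the $s$ points nearest to $c$. Write $f_{AD}(c)$ and $f_{MD}(c)$ for the resulting values. We write $f$ when a statement applies to either cost, and $\mathrm{OPT}=\min_c f(c)$.

**Definition 1** (Hyper-BB). *HOCC chooses $c_0\in Z$ minimizing $f$. BBOCC then lets $c_{t+1}$ be the mean of the $s$ points nearest to $c_t$. For $Q_{AD}$ it returns $c_t$ when $c_{t+1}=c_t$. For $Q_{MD}$ it returns $c_t$ when $f_{MD}(c_{t+1})\ge f_{MD}(c_t)$.*

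Arithmetic is exact, and our bounds hold however ties are broken. The cost never increases along the accepted centers. Put $\rho=2$ for $Q_{AD}$ and $\rho=4$ for $Q_{MD}$. Gupta and Ghosh (2005, Section 3.1) show that

$$f(c_0)\le\rho\cdot\mathrm{OPT}. \tag{1}$$

**Main results:** One dataset serves for both costs.

**Theorem 2.1.** *For all integers $d,m\ge1$ and every $\varepsilon\in(0,1)$, there are a dataset of $O(dm/\varepsilon^2)$ rational points in $\mathbb{R}^d$, a size $s$, and an integer $T\ge m^d$ with the following property. For either cost, Hyper-BB visits centers $c_0,\dots,c_T$ of cost at least $(\rho-\varepsilon)\mathrm{OPT}$, and then a center of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

Let $I(n,d)$ be the largest number of iterations of Hyper-BB on at most $n$ points in $\mathbb{R}^d$.

**Corollary 2.2.** *For either cost, there is an absolute constant $C$ such that*

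$$\left(\frac{n}{Cd}\right)^d\le I(n,d)\le\left(\frac{Cn}{d}\right)^{d+1}\qquad\text{for } n\ge Cd .$$

*Moreover, $I(n,1)=\Theta(n)$, $I(n,2)=\Theta(n^2)$, and $\max_d I(n,d)=2^{\Theta(n)}$.*

Let $V$ be the cost that Hyper-BB returns. Call $X$ a *$\gamma$-estimate* of $V$ if $V\le X\le\gamma V$. By (1), $f(c_0)$ is a $\rho$-estimate, and it can be computed in polynomial time.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1/2)$ and either cost. For rational data with the dimension part of the input, it is PSPACE-hard to distinguish $V\le(1+\varepsilon)\mathrm{OPT}$ from $V\ge(\rho-\varepsilon)\mathrm{OPT}$. It is also PSPACE-hard to compute a $(\rho-\varepsilon)$-estimate of $V$.*

## 3. Constructions

Our datasets contain many copies of the origin, and the $s$-th nearest point is one of them throughout the slow run. Every other point is then selected according to whether it is nearer to the center than the origin is. We first study this simpler rule.

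### 3.1. Balls through the Origin

Fix an integer $s\ge3$. The *score* of a point $p$ at a center $c$ is

$$g(p,c)=\|c\|^2-\|p-c\|^2=2\langle p,c\rangle-\|p\|^2 .$$

**Definition 2.** *A system $(P,b)$ consists of a finite multiset $P$ of rational points and a rational vector $b$. For $A\subseteq P$, put $\mu(A)=b+\frac1s\sum_{p\in A}p$. The run of the system is*

$$A_0=P,\qquad c_t=\mu(A_t),\qquad A_{t+1}=\{p\in P: g(p,c_t)>0\}.$$

The *height* of a point is its last coordinate, and $e$ denotes the last unit vector. A system with a number $H$ is *$\delta$-flat* if

- $|P|\le\delta s$;
- every point of $P$ is within distance $\delta$ of $0$ or of $2e$;
- $\|b-e\|\le\delta$ and $|H-1|\le\delta$.

One extra coordinate lets a system execute a *program*, which is a list of rational pairs $(v_j,\theta_j)$, $1\le j\le J$. Instruction $j$ waits until the old center $\nu$ satisfies $\langle v_j,\nu\rangle<\theta_j$, and then shifts it by $-v_j/s$. Accordingly, put

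$$\nu(j,A)=\mu(A)-\frac1s\sum_{i\le j}v_i .$$

**Lemma 3.1.** *Take a system $(P,b)$ in $\mathbb{R}^\ell$ and a program. For every sufficiently small rational $\lambda>0$, there is a system $(P',b')$ in $\mathbb{R}^{\ell+1}$, consisting of the points $(\lambda p,0)$ for $p\in P$ and new points $z_1,\dots,z_J$, with the following properties. Write $[j,A]=\{(\lambda p,0):p\in A\}\cup\{z_{j+1},\dots,z_J\}$.*

*(a) The center of $[j,A]$ is $(\lambda\nu(j,A),y_j)$, where $y_0>\dots>y_J>0$. Its norm is larger than that of the center of any $[j+1,A']$.*

*(b) At this center, $(\lambda p,0)$ has score $\lambda^2g(p,\nu(j,A))$. The points $z_1,\dots,z_j$ have negative scores, and $z_{j+2},\dots,z_J$ have positive scores. The score of $z_{j+1}$ has the sign of $\langle v_{j+1},\nu(j,A)\rangle-\theta_{j+1}$ whenever that number is nonzero.*

*(c) Each $z_j$ has positive coordinate sum. If $|P'|\le\delta s/8$ for a given rational $\delta>0$, the new system is $\delta$-flat with $H=(y_{J-1}+y_J)/2$.*

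*A suitable $\lambda$ and the new system can be computed in polynomial time.*

*Proof.* Put $q=1-2/s$ and $y_0=1$, and define

$$h_j=\frac{2\theta_j-\|v_j\|^2}{2q^{j-1}},\qquad x_j=2y_{j-1}+\lambda^2h_j,\qquad y_j=y_{j-1}-\frac{x_j}{s}.$$

Let $z_j=(\lambda v_j,x_j)$ and $b'=(\lambda\nu(J,\emptyset),y_J)$. Summing the points of $[j,A]$ gives the stated center. As $\lambda\to0$, we have $y_j=q^j+O(\lambda^2)$ and $x_j=2q^{j-1}+O(\lambda^2)$. This proves (a). It also proves (c), since $q^J\ge1-2J/s$.

The score of $(\lambda p,0)$ is immediate. With $\nu=\nu(j,A)$, the score of $z_i$ is

$$\lambda^2\bigl(2\langle v_i,\nu\rangle-\|v_i\|^2\bigr)+x_i(2y_j-x_i).$$

As $\lambda\to0$, this tends to $4q^{i-1}(q^j-q^{i-1})$, which is negative for $i\le j$ and positive for $i\ge j+2$. For $i=j+1$, we have $2y_j-x_i=-\lambda^2h_i$, so the score is $2\lambda^2(\langle v_i,\nu\rangle-\theta_i)+O(\lambda^4)$. This proves (b).

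Each requirement says that a polynomial in $\lambda$, of degree at most four, has the sign of its lowest nonzero coefficient. The coefficients are rationals of polynomial bit length, uniformly in $j$ and $A$. Hence $\lambda=2^{-B}$ works for a polynomially large $B$. □

### 3.2. Local Search: Clocks

**Definition 3.** *A system is a clock of length $N$ if:*

1. *every point has positive coordinate sum;*
2. *$A_t\ne\emptyset$ for $t<N$, and $A_N=A_{N+1}=\emptyset$;*
3. *no point has score zero at any of $c_0,\dots,c_N$;*
4. *$\|c_0\|>\dots>\|c_N\|$.*

The empty system in $\mathbb{R}^0$ is a clock of length zero.

**Lemma 3.2.** *Given a clock of length $N$ in $\mathbb{R}^\ell$ and $m\ge1$, Lemma 3.1 with a suitable program of length $3m-2$ yields a clock of length $m(N+3)-2$ in $\mathbb{R}^{\ell+1}$.*

*Proof.* Let $u=(1,\dots,1)\in\mathbb{R}^\ell$. Choose rationals $\gamma>0$ and $L$ such that, for all $p\in P$,

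$$\gamma<\langle u,p\rangle/s,\qquad g\bigl(p,\,b+(L-1)u/s\bigr)>0 .$$

This is possible because $\langle u,p\rangle>0$. Use the three instructions

$$\text{wait}=(u,\ \langle u,b\rangle+\gamma),\qquad \text{reset}=(-Lu,\ \Theta),\qquad \text{cancel}=((L-1)u,\ \Theta).$$

The program consists of $m-1$ copies of this triple, followed by one wait. Take $\Theta$ larger than every $\langle v_i,\nu(j,A)\rangle$, so that reset and cancel never wait.

The vectors of a triple sum to zero, so $\nu(3i,A)=\mu(A)$. The wait point then has positive score if $A\ne\emptyset$, and negative score if $A=\emptyset$. By Lemma 3.1(b), the run therefore follows the old clock from $[3i,P]$ to $[3i,\emptyset]$ in $N$ steps. It continues with

$$[3i,\emptyset]\to[3i+1,\emptyset]\to[3i+2,\emptyset]\to[3i+3,P].$$

Indeed, the values of $\nu$ in the first three states are $b$, $b-u/s$ and $b+(L-1)u/s$. All old points have negative scores at the first two values and positive scores at the third.

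The last round ends at $[3m-2,\emptyset]=\emptyset$, where all scores are negative. The number of steps is $(m-1)(N+3)+N+1$, and no score is zero along the way. The norm decreases during a wait because it does so in the old clock. It decreases at the other steps by Lemma 3.1(a). Coordinate sums are positive by Lemma 3.1(c). □

Starting from $\mathbb{R}^0$, we obtain a clock in $\mathbb{R}^d$ with fewer than $3dm$ points and length at least $m^d$. Its height falls below $H$ only at its last step.

### 3.3. Hybrid Search: Forcing the Seed

We now add three heavy points. They supply the vector $b$, make HOCC choose $c_0$, and keep the cost high until the height falls below $H$. All implied constants in this subsection are absolute.

**Lemma 3.3.** *There is an absolute rational constant $\kappa>0$ for which the following holds. Let $r\ge4$ be an integer, $\eta=1/r$ and $\delta=\kappa\eta^2$. Let $s\ge1/\delta$ be a multiple of $4r$. Suppose that $(P,b,H)$ is $\delta$-flat and that, for some $T\in\{1,2,\dots,\infty\}$:*

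*(i) for $t<T$, the height of $c_t$ exceeds $H$ and no point of $P$ has score zero at $c_t$;*

*(ii) if $T$ is finite, then $c_T$ has height below $H$ and $\|c_0\|>\dots>\|c_T\|$.*

*Then there is an explicit dataset of at most $2s$ points on which, for either cost,*

- *HOCC chooses $c_0$, and $\mathrm{OPT}=1/4+O(\eta)$;*
- *$f(c_t)=\rho/4+O(\eta)$ for every finite $t\le T$;*
- *if $T$ is finite, BBOCC visits $c_0,\dots,c_T$ and then a center of cost $1/4+O(\eta)$;*
- *if $T=\infty$, BBOCC returns one of the $c_t$.*

*Proof.* Flatness gives $\|\mu(A)-e\|=O(\delta)$ for every $A\subseteq P$. Put

$$\alpha=\frac{1-\eta}{4},\qquad a=2He,\qquad w=2\left(b-\alpha a-\frac{c_0}{s}\right)=(1+\eta)e+O(\delta).$$

The dataset $Z$ consists of $P$, the point $c_0$, $s/2$ copies of the origin, $s/2$ copies of $w$, and $\alpha s$ copies of $a$. For small $\kappa$, fewer than $s$ of its points differ from the origin.

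**The run.** Let $t<T$. We have $g(a,c_t)=4H(\text{height of }c_t-H)>0$. Thus the points strictly nearer to $c_t$ than the origin are $c_0$, the copies of $w$ and $a$, and the points of $A_{t+1}$. All other nonzero points are strictly farther.

There are more than $s/2$ and fewer than $s$ nearer points, so copies of the origin complete the cluster. Hence $f_{MD}(c_t)=\|c_t\|^2$. The mean of the cluster is

$$\frac{c_0}{s}+\frac w2+\alpha a+\frac1s\sum_{p\in A_{t+1}}p=\mu(A_{t+1})=c_{t+1}.$$

If $T$ is finite, then $a$ is strictly farther from $c_T$ than the origin. The cluster at $c_T$ consists of $c_0$, the copies of $w$, some $A\subseteq P$, and copies of the origin. So $f_{MD}(c_T)=\|c_T\|^2$, and the next center is

$$c^*=\mu(A)-\alpha a=\frac{1+\eta}{2}\,e+O(\delta).$$

The $s$ copies of $0$ and $w$ show that $f(c^*)\le1/4+O(\eta)$ for both costs. By (ii), the centers $c_0,\dots,c_T,c^*$ have strictly decreasing $f_{MD}$. In particular they are distinct, so neither stopping test succeeds before $c^*$.

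**The seed for $Q_{AD}$.** Compare $Z$ with the ideal dataset having $s/2$ points at $0$, $s/2$ points at $(1+\eta)e$, and $\alpha s$ points at $2e$. The two differ by moving points a distance $O(\delta)$ and deleting at most $2\delta s$ points. At any center of norm at most 3, this changes $f_{AD}$ by $O(\delta)$. The ideal values are:

| Center | $e$ | $0$ | $(1+\eta)e$ | $2e$ |
|---|---|---|---|---|
| $f_{AD}$ | $\frac{1+\eta^2}{2}$ | $\frac{(1+\eta)^2}{2}$ | $\frac{1+3\eta^2}{2}$ | more than $1$ |

Every $c_t$ is within $O(\delta)$ of $e$. Every data point other than $c_0$ is within $O(\delta)$ of one of the other three centers, whose values are larger by at least $\eta^2$. For small $\kappa$, HOCC therefore chooses $c_0$. Also $f_{AD}(c_t)=1/2+O(\eta)$.

**The seed for $Q_{MD}$.** We have $f_{MD}(c_t)=1+O(\delta)$. Consider a ball of radius $1+\eta/2$ around a data point other than $c_0$. If that point is near $0$, the ball misses $w$ and $a$. Otherwise it misses the origin. In both cases it contains fewer than $s$ points, so HOCC again chooses $c_0$.

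**The optimum.** The center $w/2$ gives $\mathrm{OPT}\le1/4+O(\eta)$. By (1), $\mathrm{OPT}\ge f(c_0)/\rho\ge1/4-O(\eta)$. □

*Proof of Theorem 2.1.* Take $r=\Theta(1/\varepsilon)$ with a large enough constant. Let $s$ be the least multiple of $4r$ that is at least $24dm/\delta$. Build the clock of Section 3.2 with this $s$. It is $\delta$-flat by Lemma 3.1(c), and it satisfies (i) and (ii) with $T$ equal to its length. Apply Lemma 3.3. □

### 3.4. Counting Iterations

*Proof of Corollary 2.2.* The lower bounds follow from Theorem 2.1 with $\varepsilon=1/2$. Take $m=\Theta(n/d)$ in dimension $d$, and take $m=2$, $d=\Theta(n)$ for the exponential bound.

For the upper bounds, let $G_t$ be the cluster at $c_t$. Since $c_{t+1}$ is its mean,

$$Q_{AD}(G_t,c)=Q_{AD}(G_t,c_{t+1})+\|c-c_{t+1}\|^2\quad\text{for all }c. \tag{2}$$

So $f_{AD}$ decreases whenever the center moves, whichever stopping test is used.

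Let $\mathcal G(c)$ be the family of possible sets of $s$ nearest points to $c$. If $\mathcal G(c_t)=\mathcal G(c_{t'})$ for two accepted centers with $t'\ge t+2$, then

$$f_{AD}(c_{t'})=Q_{AD}(G_t,c_{t'})\ge Q_{AD}(G_t,c_{t+1})\ge f_{AD}(c_{t+1})>f_{AD}(c_{t'}),$$

a contradiction. Each family therefore occurs at most twice.

The family $\mathcal G(c)$ is determined by the signs of the $n$ numbers $\|p-c\|^2-f_{MD}(c)$. These are affine functions of $(c,\|c\|^2-f_{MD}(c))\in\mathbb{R}^{d+1}$. An arrangement of $n$ hyperplanes in $\mathbb{R}^{d+1}$ has at most $\sum_{i\le d+1}2^i\binom ni$ faces. This is at most $3^n$, and at most $(O(n/d))^{d+1}$ when $n>d$.

For $d\le2$, use instead that $\mathcal G$ is constant on each relatively open face of the order-$s$ Voronoi diagram. On the line there are $O(n)$ faces. In the plane there are $O(n^2)$ regions for points in general position (Lee, 1982). A small generic perturbation cannot decrease the number of regions, and Euler's formula bounds the edges and vertices linearly in the regions. So there are $O(n^2)$ faces for all inputs. □

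## 4. Predicting the Outcome

We reduce from the PSPACE-complete problem of evaluating

$$\exists x_h\forall x_{h-1}\cdots\exists x_2\forall x_1\,\psi,$$

where $h$ is even and $\psi$ is in conjunctive normal form (Stockmeyer & Meyer, 1973). We may assume that no clause repeats a variable. Put $\Phi_0=\psi$ and $\Phi_\ell=\neg(\Phi_{\ell-1}|_{x_\ell=0}\wedge\Phi_{\ell-1}|_{x_\ell=1})$. The given formula is equivalent to $\Phi_h$.

### 4.1. A Network with Resets

The network has Boolean units at levels $0,\dots,h$. Each unit has a condition for switching on, and $\mathrm{var}_\ell$ holds the value of $x_\ell$.

| Level | Unit | Condition |
|---|---|---|
| $0$ | $\mathrm{sat}_C$, for each clause $C$ | the var units satisfy $C$ |
| $0$ | $\mathrm{unsat}_C$, for each clause $C$ | the var units falsify $C$ |
| $0$ | $\mathrm{yes}_0$ | every $\mathrm{sat}_C$ is on |
| $0$ | $\mathrm{no}_0$ | some $\mathrm{unsat}_C$ is on |
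| $\ell\ge1$ | $\mathrm{yes}_\ell$ | $\mathrm{no}_{\ell-1}$ is on |
| $\ell\ge1$ | $\mathrm{next}_\ell$ | $\mathrm{yes}_{\ell-1}$ is on |
| $\ell\ge1$ | $\mathrm{reset}_\ell$ | $\mathrm{next}_\ell$ is on |
| $\ell\ge1$ | $\mathrm{var}_\ell$ | $\mathrm{reset}_\ell$ is on |
| $\ell\ge1$ | $\mathrm{no}_\ell$ | $\mathrm{var}_\ell$ and $\mathrm{yes}_{\ell-1}$ are on |

Level $\ell$ is *resetting* if $\mathrm{reset}_\ell$ is on and $\mathrm{var}_\ell$ is off. Initially all units are off. In one synchronous step, every unit below a resetting level switches off. Any other unit is on afterwards exactly if it was on or its condition held. These rules preserve the implications

$$\mathrm{var}_\ell\Rightarrow\mathrm{reset}_\ell\Rightarrow\mathrm{next}_\ell. \tag{3}$$

**Lemma 4.1.** *The unit $\mathrm{yes}_h$ eventually switches on if and only if $\Phi_h$ is true.*

*Proof.* We prove the following by induction on $\ell$. Suppose levels $0,\dots,\ell$ start off, no higher level resets, and the higher var units stay constant. Then $\mathrm{yes}_\ell$ or $\mathrm{no}_\ell$ switches on, according to the value of $\Phi_\ell$, and the other stays off.

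This is clear for $\ell=0$. For $\ell\ge1$, the lower levels first evaluate $\Phi_{\ell-1}$ with $x_\ell=0$. If they answer no, only $\mathrm{yes}_\ell$ switches on at level $\ell$, which is correct.

If they answer yes, then $\mathrm{next}_\ell$, $\mathrm{reset}_\ell$ and $\mathrm{var}_\ell$ switch on in turn. At the last of these steps all lower units switch off, and $\mathrm{yes}_\ell$ and $\mathrm{no}_\ell$ are still off. The lower levels now evaluate $\Phi_{\ell-1}$ with $x_\ell=1$. A no switches on $\mathrm{yes}_\ell$, and a yes switches on $\mathrm{no}_\ell$. □

### 4.2. Realization by Points

Number the units $1,\dots,K$ by level, and within a level in the order of the table. Let $\sigma\in\{0,1\}^K$ denote a state.

**Lemma 4.2.** *For $s>20K^2$, one can construct in polynomial time a system with linearly independent points $p_1,\dots,p_K$ whose run follows the network, with $p_i\notin A_t$ exactly when unit $i$ is on. No score is zero during the run, and $\|c_{t+1}\|<\|c_t\|$ whenever $A_{t+1}\ne A_t$.*

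*Proof.* Call a unit *ordinary* unless it is a reset or var unit. The condition of an ordinary unit $i$ can be written as $\sum_j a_{ij}\sigma_j>t_i$, where $a_{ij}\in\{-1,0,1\}$ and $t_i\in\mathbb Z+\frac12$ with $|t_i|\le K$. Here $a_{ij}\neq0$ only if $j<i$ or $j$ is a var unit.

Let $R=100K^2$. Define thresholds $\beta_i$ and a symmetric matrix $W$ by adding the following weights.

1. A unit at level $k$ has self-weight $R^{4k}$.
2. An ordinary unit $i$ has weight $R^{-i}a_{ij}$ with unit $j$, and $\beta_i=R^{-i}t_i$.
3. The unit $\mathrm{reset}_\ell$ has weight $R^{4\ell-2}$ with each of $\mathrm{next}_\ell$ and $\mathrm{var}_\ell$. The thresholds of $\mathrm{reset}_\ell$ and $\mathrm{var}_\ell$ are $R^{4\ell-2}/2$.
4. A unit at level $k<\ell$ has weight $-R^{\ell+3k}$ with $\mathrm{reset}_\ell$ and weight $R^{\ell+3k}$ with $\mathrm{var}_\ell$.

**The weights implement the rules.** Let $\sigma$ satisfy (3), and let unit $j$ be at level $k$. We claim that $(W\sigma)_j-\beta_j$ is positive if $j$ is to be on next, and negative otherwise. This expression has at most $4K$ terms. The two type 4 terms from any higher level that is not resetting cancel, by (3). There are four cases.

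- Some higher level is resetting, and $\ell$ is the highest. It contributes $-R^{\ell+3k}$. Every other uncancelled term has magnitude at most $R^{\ell+3k-1}$, so the sum is negative.
- No higher level is resetting, and $j$ is on. Its self-weight $R^{4k}$ dominates the other terms, whose magnitudes total at most $4KR^{4k-1}$.
- No higher level is resetting, and $j$ is off and ordinary. Its own condition contributes at least $R^{-j}/2$ in magnitude, with the right sign. The conditions of later units contribute at most $KR^{-j-1}$. No type 3 term is present, by (3).
- No higher level is resetting, and $j$ is an off reset or var unit. By (3), its type 3 terms and threshold sum to $\pm R^{4k-2}/2$, with the right sign. The other terms total at most $2KR^{4k-3}$ in magnitude.

**The points.** For $i\ne j$ we have $|W_{ij}|\le(2/R)\sqrt{W_{ii}W_{jj}}$. After diagonal scaling, $W$ is therefore strictly diagonally dominant, so it is positive definite.

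Compute its rational $LDL^{\mathsf T}$ factorization. Each pivot $x/y=xy/y^2$ is a sum of polynomially many rational squares, by the binary expansion of $xy$. This gives linearly independent rational vectors $p_i$, in polynomial dimension, with $\langle p_i,p_j\rangle=W_{ij}$.

Solve the linear equations $g(p_i,\bar c)=2\beta_i/s$ for $\bar c$, and put $b=\bar c-\frac1s\sum_ip_i$. The center of state $\sigma$ is then $c=\bar c-\frac1s\sum_j\sigma_jp_j$, and

$$g(p_i,c)=\frac2s\bigl(\beta_i-(W\sigma)_i\bigr).$$

Hence the run follows the network, with nonzero scores.

**The norm.** Suppose a step changes $\sigma$ by $\Delta\ne0$ and moves $c$ to $c'$. Expanding gives

$$s\bigl(\|c'\|^2-\|c\|^2\bigr)=-\sum_i\Delta_iW_{ii}-\sum_i\Delta_i\,g(p_i,c)+\frac1s\Delta^{\mathsf T}W\Delta .$$

Let $\ell$ be the highest level at which a unit changes. No higher level is resetting, since the highest resetting level switches on its var unit. So units at level $\ell$ can only switch on, and $\sum_i\Delta_iW_{ii}\ge R^{4\ell}/2$.

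For a unit that changes, every uncancelled term has magnitude at most $R^{4\ell}$, so $|g(p_i,c)|\le8KR^{4\ell}/s$. Also $\Delta^{\mathsf T}W\Delta\le2K^2R^{4\ell}$. The right side is thus at most $-R^{4\ell}(1/2-10K^2/s)$, which is negative. □

*Proof of Theorem 2.3.* Fix a small $\eta=1/r$. Choose a polynomially large multiple $s$ of $4r$ exceeding both $20K^2$ and $8(K+1)/\delta$. Take the system of Lemma 4.2.

By linear independence, there is a rational $v$ such that $\langle v,p_i\rangle=s$ for the unit $\mathrm{yes}_h$ and $\langle v,p_i\rangle=0$ for every other unit. Apply Lemma 3.1 with the single instruction $(v,\langle v,\bar c\rangle-1/2)$. It waits exactly until $\mathrm{yes}_h$ is on.

The resulting system is $\delta$-flat. If $\Phi_h$ is false, it satisfies the hypotheses of Lemma 3.3 with $T=\infty$. If $\Phi_h$ is true, the network changes state at every step until $\mathrm{yes}_h$ switches on, and the instruction executes one step later. The hypotheses then hold with $T$ finite, by Lemmas 3.1(a) and 4.2.

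Thus $V=1/4+O(\eta)$ if the formula is true, and $V=\rho/4+O(\eta)$ if it is false. In both cases $\mathrm{OPT}=1/4+O(\eta)$. The construction takes polynomial time, so a sufficiently small constant $\eta$ proves both claims. □

## 5. Extension to Other Distances and Cost Thresholds

In Theorem 2.1, the choice of seed, the clusters before time $T$, the departure of $a$, and the stopping tests all depend on finitely many strict inequalities. Which copies of the origin are selected does not matter. These events therefore survive sufficiently small errors in the points, distances and means. The errors do not accumulate, because each center depends only on the preceding cluster. In particular, the data points can be made distinct.

**Proposition 5.1.** *Let the distance be either*

- *a Bregman divergence whose generator is $C^2$ with positive definite Hessian near some point of $\mathbb{R}^d$, or*
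- *Pearson Distance on vectors with $d+2$ features, using the normalized mean as the update.*

*For every $m\ge1$ and $\varepsilon\in(0,1)$, there is a dataset of $O(dm/\varepsilon^2)$ points on which Hyper-BB, for either cost, visits more than $m^d$ centers whose cost is at least $\rho-\varepsilon$ times the cost that it returns.*

*Proof.* For a Bregman divergence, let $M$ be the Hessian at the given point $x_0$, and map $z\mapsto x_0+\tau(M/2)^{-1/2}z$. This map preserves means. As $\tau\to0$, the divergence divided by $\tau^2$ converges to Squared Euclidean Distance, uniformly on bounded sets.

For Pearson Distance, centered unit vectors in $\mathbb{R}^{d+2}$ form a $d$-dimensional sphere, on which the distance is half the squared chord. Map $z\mapsto(\tau z,\sqrt{1-\tau^2\|z\|^2})$ into this sphere. As $\tau\to0$, the distance multiplied by $2/\tau^2$ converges to Squared Euclidean Distance. In the $z$ coordinates, the normalized mean converges to the mean.

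In both cases, take $\tau$ small and apply the preceding observation to Theorem 2.1 with a smaller $\varepsilon$. Later steps cannot increase the cost, since the update minimizes average distance and the $Q_{MD}$ test forbids an increase. □

**Using a cost threshold:** Hyper-BB may take a threshold $q_{max}$ in place of $s$. At each center it then selects as many nearest points as the threshold allows, and HOCC picks the data point that allows the most.

**Proposition 5.2.** *For Squared Euclidean Distance and $Q_{AD}$, the threshold form of Hyper-BB can take $m^d$ iterations on $O(dm)$ points in $\mathbb{R}^d$.*

*Proof.* Use the construction of Theorem 2.1 with a small constant $\varepsilon$, and set $q_{max}=f_{AD}(c_0)$. Only the data point $c_0$ allows $s$ points, so it is the seed.

Let $J$ and $\lambda$ belong to the last application of Lemma 3.1. Before time $T$, every point that changes membership has score $O(\lambda^2)$. The center moves by $O(\lambda)$ per step, except for $J$ moves of length at most $2/s+O(\lambda)$. Since $T$ does not depend on $\lambda$, equation (2) gives

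$$0\le q_{max}-f_{AD}(c_t)\le 4J/s^2+O(\lambda)\le\delta/s\qquad(t<T)$$

for small $\lambda$. The next nearest point is a copy of the origin. Adding it would raise the average by $(1/2+O(\eta))/(s+1)>\delta/s$. So the cluster size stays $s$, and the search visits $c_0,\dots,c_T$. □

## 6. Concluding Remarks

A good seed does not make one-class local search fast. The factors 2 and 4 of HOCC are also the limits of what Hyper-BB guarantees after $o(n^d)$ iterations in fixed dimension $d$. Unless P = PSPACE, they are the limits of polynomial-time prediction of its cost as well. This hardness belongs to the algorithm, since the $Q_{AD}$ problem itself has a polynomial-time approximation scheme (Shenmaier, 2012).

For $d\ge3$, a factor $n$ separates our bounds. Our slow runs use only balls through one fixed point, and such balls have $O(n^d)$ combinatorial types, so a longer run would need a different mechanism. Theorem 2.1 counts iterations and does not bound the bit length of the data as $d$ grows, whereas the instances of Section 4 have polynomial bit length. Both constructions rely on very small margins. They are compatible with fast convergence on noisy data, and leave its rate open.
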